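\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\overline{x}}
\newcommand{\bF}{\overline{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\bf Linear Convergence in Expectation of Variable Bregman Stochastic
Coordinate Descent in the Presence of Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
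Under a local error bound, stochastic coordinate descent is known to converge
linearly along almost every run, but only after an uncontrolled random number
of iterations. This gives no rate for the expected error. We prove such a rate
for the variable Bregman stochastic coordinate descent (VBSCD) method on
nonsmooth nonconvex problems with several critical values. Suppose that the
local minima satisfy the level-set subdifferential error bound, the other
critical points are nondegenerate saddles, and the Bregman kernel has random
weights. Then the expected objective error and the mean square error of the
iterates decay geometrically, from every point of a level set outside finitely
many hyperplanes. If the error bound is known at one point only, we obtain an
explicit local rate and a dimension-free bound on the probability of escape,
whose exponent has the optimal order. Examples show that the error bound alone
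does not imply linear convergence in expectation.
\end{abstract}

\section{Introduction}
We study the composite problem
\[
\text{(P)}\qquad \min_{x\in\RR^n}\quad
F(x)=f(x)+g(x)=f(x)+\sum_{i=1}^N g_i(x_{B_i}),
\]
where the blocks $B_1,\dots,B_N$ partition $\{1,\dots,n\}$, $f$ is smooth, and
the $g_i$ may take the value $+\infty$. No term has to be convex. We ask when
the VBSCD method of Zhao and Zhu~\cite{ZZ} converges linearly in expectation.

\subsection{Notations and assumptions}
Norms are Euclidean, $e_j$ is the $j$th coordinate vector, and $\BB(\bx;\eta)$
is a closed ball. We write $\partial$ for the limiting
subdifferential~\cite{RW} and call $x$ critical if $0\in\partial F(x)$. Given
$\bx$, we put $\bF=F(\bx)$ and
\[
\mathfrak B(\bx;\eta,\nu)=\{x\in\BB(\bx;\eta):\ \bF<F(x)<\bF+\nu\}.
\]
A level $r\in\RR$ is fixed, and the initial point $x^0$ lies in
$[F\le r]=\{x:F(x)\le r\}$. The letters $c$ and $C$ denote positive constants
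that may change from line to line. They depend on the problem, the parameters
of the method and $r$, but not on $x^0$ or on iteration counters.

\begin{assumption}\label{A1}
\begin{itemize}
\item[\rm(i)] $f:\RR^n\to\RR$ is $\mathcal C^1$. There are $\ell\ge0$ and $L>0$
such that $f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ is at least
$-\frac\ell2\|y-x\|^2$ for all $x,y$, and at most $\frac L2\|y-x\|^2$ whenever
$x$ and $y$ differ in one block only.
\item[\rm(ii)] Each $g_i$ is proper and lower semicontinuous.
\item[\rm(iii)] All level sets of $F$ are bounded.
\end{itemize}
\end{assumption}

Iteration $k$ uses a step size $\epsilon^k>0$ and a differentiable kernel
$K^k$, with Bregman distance
$D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$.

\begin{assumption}\label{A2}
There are $M\ge m>L$ such that, for all $k,x,y$,
\[
\tfrac m2\|x-y\|^2\le D^k(x,y)/\epsilon^k\le\tfrac M2\|x-y\|^2 .
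\]
\end{assumption}

Assumptions~\ref{A1} and~\ref{A2} are in force throughout, and we set
\[
a=(m-L)/2,\qquad \Lambda=\ell+M.
\]
The next two assumptions are used only where we say so.

\begin{assumption}[Semi-convexity]\label{A3}
For some $0\le\rho<m$, each $g_i+\frac\rho2\|\cdot\|^2$ is convex.
\end{assumption}

\begin{assumption}[Random weights]\label{A4}
We have $g(x)=\sum_{j=1}^n\varphi_j(x_j)$ and
\[
K^k(x)/\epsilon^k=\sum_{j=1}^n w_j^kK_j(x_j).
\]
The weights $w_j^k$ are uniform on an interval $[1,\overline w]$ with
$\overline w>1$. They are independent of each other and of the block indices.
Each $K_j$ is $\mathcal C^3$ with $m\le K_j''\le M/\overline w$.
\end{assumption}

The standing assumptions of~\cite{ZZ} correspond to
Assumptions~\ref{A1}--\ref{A3}, with the step size bounds absorbed into $m$ and
$M$. The number $\overline w$ may be arbitrarily close to $1$. For scalar
blocks and quadratic $K_j$, Assumption~\ref{A4} describes ordinary proximal
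coordinate descent with a slightly randomized step size.

\subsection{The VBSCD method}
For each block $i$, let
\begin{equation}\label{eq:T}
T_i^k\in\arg\min\Big\{\langle\nabla f(x^k),y-x^k\rangle+g_i(y_{B_i})
+\tfrac1{\epsilon^k}D^k(x^k,y):\ y_j=x_j^k\ \text{for }j\notin B_i\Big\}.
\end{equation}
A minimizer exists because, up to a constant, the objective majorizes $F$ on
the feasible set. The method computes only one of these $N$ points.

\medskip\noindent\rule{\textwidth}{1.2pt}\\
{\bf Variable Bregman Stochastic Coordinate Descent (VBSCD)}\\[-1.5ex]
\rule{\textwidth}{0.4pt}\\
Given $x^0$, {\bf for} $k=0,1,\dots$, draw $i(k)$ uniformly from
$\{1,\dots,N\}$ and set $x^{k+1}=T^k_{i(k)}$.\\[-1ex]
\rule{\textwidth}{1.2pt}\medskip

We use a filtration $(\mathcal F_k)$ for which $x^k$, $K^k$, $\epsilon^k$, all
$T_i^k$ and the earlier indices are $\mathcal F_k$-measurable, while $i(k)$ is
independent of $\mathcal F_k$. The constraint in~\eqref{eq:T} is not written
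in~\cite{ZZ}, but the analysis there uses it. It holds automatically for
block-separable kernels.

\subsection{Error bound and nondegenerate critical points}
\begin{definition}[Level-set subdifferential error bound (LS-EB)~\cite{ZZ,ZDLZ}]
LS-EB holds at $\bx$ with constants $c_0,\eta,\nu>0$ if
\[
\dist(x,[F\le\bF])\le c_0\dist(0,\partial F(x))\qquad
\forall x\in\mathfrak B(\bx;\eta,\nu).
\]
\end{definition}

\begin{definition}[Nondegenerate critical point]\label{def:nd}
Let $g(x)=\sum_j\varphi_j(x_j)$. A critical point $\bx$ is \emph{nondegenerate}
if $f$ is $\mathcal C^3$ near $\bx$ and there is a possibly empty set
$I=I(\bx)\subset\{1,\dots,n\}$ such that
\begin{itemize}
\item[(i)] $\varphi_j$ is $\mathcal C^3$ near $\bx_j$ for $j\in I$;
\item[(ii)] $-\nabla_jf(\bx)\in\operatorname{int}\partial\varphi_j(\bx_j)$ for
$j\notin I$ (strict complementarity);
\item[(iii)] $H=\nabla^2_{II}f(\bx)+\diag(\varphi_j''(\bx_j))_{j\in I}$ is
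nonsingular.
\end{itemize}
It is a \emph{nondegenerate saddle} if, in addition, $H$ has a negative
eigenvalue.
\end{definition}

\begin{assumption}\label{A5}
Every critical point in $[F\le r]$ is either a local minimum at which LS-EB
holds or a nondegenerate saddle. If the set $\Sigma$ of these saddles is
nonempty, then Assumption~\ref{A4} holds.
\end{assumption}

The local minima need not be isolated, and they may have different values.

\subsection{Related works}
Table~\ref{tab} lists the closest results. Linear rates in expectation are
classical under strong convexity~\cite{Nes,RT} and under a global
Polyak--\L ojasiewicz inequality~\cite{KNS}. Yang, Jiang, Liu and
Yue~\cite{YJLY} obtain rates in expectation under a general global error bound.
Each of these hypotheses makes every critical point a global minimum.

Under local error bounds, the rates in~\cite{YJLY} are asymptotic and almost
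sure. Chorobura and Necoara~\cite{CN} give rates under the
Kurdyka--\L ojasiewicz (KL) property that hold with high probability after an
unspecified iteration. For nonsmooth KL functions, W.~Yang~\cite{WY} proves
almost sure finite length and $L^p$ convergence; the rates there assume a decay
of tail moments. Chen, Li and Lu~\cite{CLL} use random step sizes to show that
coordinate gradient descent on smooth functions almost surely avoids strict
saddles; see also~\cite{CLL2}. Almost sure statements of this kind do not bound
the tail of the time spent near saddles, which is what a rate in expectation
requires.

Two papers state linear rates in expectation under error bounds that allow
several critical values. Zhao and Zhu~\cite{ZZ} assume LS-EB at one point and
state a factor $1-1/b$ with $b$ of order $N^2$. Their theorem at a general
critical point also requires all critical points within reach to have the same
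value. Their Lemma~4.1 passes from a bound on an expectation to an almost sure
bound, and Example~\ref{ex:escape} shows that the resulting statements need an
exceptional event. Patrascu and Necoara~\cite{PN} state a local linear rate
under the Luo--Tseng error bound with separated critical values.
Example~\ref{ex:walk} shows that these two conditions do not give an
unconditional linear rate for $\EE F(x^k)$.

\begin{table}[ht]
\centering\small
\caption{Convergence results for stochastic coordinate descent}\label{tab}
\begin{tabular}{|p{2.3cm}|p{5.3cm}|p{6.6cm}|}
\hline
{\bf Paper}&{\bf Problem property}&{\bf Result}\\\hline
\cite{Nes,RT,KNS,YJLY}&strong convexity or a global error bound
&rate in expectation\\\hline
\cite{YJLY}&local error bounds&asymptotic almost sure rate\\\hline
\cite{WY}&KL property, nonsmooth&almost sure finite length, $L^p$ convergence\\\hline
\cite{ZZ}&LS-EB at one point, $g$ semi-convex&stated local factor
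$1-\Theta(N^{-2})$\\\hline
Theorem~\ref{thm:local}&LS-EB at one point, $g$ lower semicontinuous
&local factor $1-\Theta(N^{-1})$, dimension-free escape probability\\\hline
Theorem~\ref{thm:global}&LS-EB at local minima, nondegenerate saddles
&global, unconditional linear rate in expectation\\\hline
\end{tabular}
\end{table}

\subsection{Main contributions and outline}
The main result is Theorem~\ref{thm:global}. Under Assumptions~\ref{A3}
and~\ref{A5}, the iterates converge to a random local minimum $x^\infty$, and
\[
\EE\big[F(x^k)-F(x^\infty)\big]+\EE\|x^k-x^\infty\|^2
\le C\big(1+d(x^0)^{-1/2}\big)q^k\qquad\forall k\ge0 .
\]
Here $q<1$, and $d(x^0)>0$ is the distance from $x^0$ to a finite union of
hyperplanes. The theorem covers almost every linear perturbation of problems
with $\ell_1$, SCAD or MCP penalties or box constraints
(Corollary~\ref{cor}). Without strict complementarity the expected error can be
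at least $ck^{-1/2}$, and on the excluded hyperplanes it can decay arbitrarily
slowly. The constants $C$ and $q$ come from compactness and are not explicit.
We do not know whether the random weights are needed.

The second result, Theorem~\ref{thm:local}, corrects and sharpens the local
theorems of~\cite{ZZ}. It improves the dependence on $N$ from quadratic to
linear, controls the iterates in mean square, and drops semi-convexity. From an
initial gap $\Delta_0$, the probability of escape is at most
$\exp(1-a\eta^2/(384\Delta_0))$, whatever $N$ and $n$ are. Only the numerical
constants in this bound can be improved.

Section~\ref{sec:basic} collects deterministic estimates.
Section~\ref{sec:conv} bounds the displacement of the iterates and studies
their behavior near a saddle. Section~\ref{sec:lin} contains the two theorems
and the examples.

\section{Basic properties of the Bregman mappings and the gap function}
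\label{sec:basic}
Define the Moreau envelope, the gap function and the block decreases by
\[
E(x)=\min_y\Big\{F(y)+\frac\Lambda2\|y-x\|^2\Big\},\qquad G=F-E,\qquad
\delta_i^k=F(x^k)-F(T_i^k).
\]
Since $F$ is bounded below, $E$ is finite and continuous. Thus $G$ is
nonnegative and lower semicontinuous. Every zero of $G$ is critical. Comparing
block decreases with an envelope, as in the next lemma, goes back
to~\cite{RT}.

\begin{lemma}\label{lem:step}
For all $k$ and $i$, we have $\delta_i^k\ge a\|T_i^k-x^k\|^2$ and
$\sum_{i=1}^N\delta_i^k\ge G(x^k)$.
\end{lemma}
\begin{proof}
Write $x=x^k$, $T=T_i^k$ and $B=B_i$. For every $y\in\RR^n$,~\eqref{eq:T} and
Assumption~\ref{A2} give
\begin{equation}\label{eq:cmp}
\langle\nabla_Bf(x),(T-x)_B\rangle+g_i(T_B)+\tfrac m2\|T-x\|^2
\le\langle\nabla_Bf(x),(y-x)_B\rangle+g_i(y_B)+\tfrac M2\|(y-x)_B\|^2 .
\end{equation}
The left side is at least $g_i(x_B)-\delta_i^k+a\|T-x\|^2$. Taking $y=x$ proves
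the first claim. Summing over $i$ gives
\[
-\sum_i\delta_i^k\le\langle\nabla f(x),y-x\rangle+g(y)-g(x)+\tfrac M2\|y-x\|^2
\le F(y)-F(x)+\tfrac\Lambda2\|y-x\|^2 .
\]
Minimizing over $y$ proves the second.
\end{proof}

The following is a variant of the value proximity estimates of~\cite{ZZ,ZDLZ}.

\begin{proposition}[Value proximity]\label{prop:gap}
Let LS-EB hold at $\bx$ with constants $c_0,\eta,\nu$, and put
$\kappa=1+(1+2c_0\Lambda)^2$. Then
\[
F(x)-\bF\le\kappa\,G(x)\qquad
\forall x\in\mathfrak B\big(\bx;\eta/2,\min\{\nu,\Lambda\eta^2/4\}\big).
\]
\end{proposition}
\begin{proof}
Let $y$ minimize $F+\Lambda\|\cdot-x\|^2$, and put $s=\|y-x\|$. Then
$\Lambda s^2\le F(x)-F(y)$ and $G(x)\ge F(x)-F(y)-\Lambda s^2/2$. Hence
\begin{equation}\label{eq:prox}
\Lambda s^2\le F(x)-F(y)\le2G(x),\qquad 2\Lambda(x-y)\in\partial F(y).
\end{equation}
If $F(y)\le\bF$, the claim follows because $\kappa\ge2$. Otherwise $s<\eta/2$
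and $y\in\mathfrak B(\bx;\eta,\nu)$. LS-EB, applied to $y$, gives
$\dist(x,[F\le\bF])\le(1+2c_0\Lambda)s$. Therefore
\[
F(x)-G(x)=E(x)\le\bF+\tfrac\Lambda2(1+2c_0\Lambda)^2s^2\le\bF+(\kappa-1)G(x).
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nojump}
Let Assumption~\ref{A3} hold and let $\bx$ be critical. Then $G(\bx)=0$ and
\[
\|T_i^k-\bx\|\le C\big(\|x^k-\bx\|+\|\nabla f(x^k)-\nabla f(\bx)\|\big),
\]
where $C$ depends only on $m$, $M$ and $\rho$.
\end{lemma}
\begin{proof}
For $B=B_i$ and all $y$, semi-convexity gives
\[
g_i(y_B)\ge g_i(\bx_B)-\langle\nabla_Bf(\bx),(y-\bx)_B\rangle
-\tfrac\rho2\|(y-\bx)_B\|^2 .
\]
Summing over $i$ yields $F(y)\ge\bF-\frac{\ell+\rho}2\|y-\bx\|^2$, so
$G(\bx)=0$. Next let $p=\|(T_i^k-\bx)_B\|$, $s=\|(x^k-\bx)_B\|$ and
$\gamma=\|\nabla f(x^k)-\nabla f(\bx)\|$. The last display at $y=T_i^k$
and~\eqref{eq:cmp} at $y=\bx$ give $m(p-s)^2-\rho p^2-2\gamma p\le Ms^2$. Since
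$m>\rho$, this implies $p\le C(s+\gamma)$.
\end{proof}

\begin{lemma}\label{lem:nd}
Let Assumption~\ref{A3} hold and let $\bx$ be a nondegenerate critical point.
\begin{itemize}
\item[\rm(i)] $\|x-\bx\|\le C\dist(0,\partial F(x))$ for $x$ near $\bx$. In
particular, $\bx$ is an isolated critical point and LS-EB holds at $\bx$.
\item[\rm(ii)] $\|x-\bx\|^2+|F(x)-\bF|\le C\,G(x)$ whenever $\|x-\bx\|$ and
$G(x)$ are small enough.
\item[\rm(iii)] $\bx$ is a local minimum if and only if $H$ has no negative
eigenvalue.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $\sigma>0$ with $-\nabla_jf(\bx)\pm\sigma\in\partial\varphi_j(\bx_j)$
for all $j\notin I$.

(i) Let $j\notin I$, $x_j\ne\bx_j$ and $v\in\partial\varphi_j(x_j)$.
Monotonicity of $\partial\varphi_j+\rho\,\mathrm{Id}$ gives
$|v+\nabla_jf(\bx)|\ge\sigma-\rho|x_j-\bx_j|$. Thus
$\dist(0,\partial F(x))\ge\sigma/2$ near $\bx$, unless $x$ agrees with $\bx$
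outside $I$. In that case the $I$-part of every subgradient is
$H(x-\bx)_I+o(\|x-\bx\|)$, and $H$ is nonsingular.

(ii) Take $y$ and $s$ as in~\eqref{eq:prox}. Then $y$ is near $\bx$, so (i)
gives $\|x-\bx\|^2\le Cs^2\le CG(x)$. Moreover,
$F(x)-G(x)=E(x)\le\bF+\frac\Lambda2\|x-\bx\|^2$ and
$\bF=E(\bx)\le F(x)+\frac\Lambda2\|x-\bx\|^2$.

(iii) For $j\notin I$ we have
\[
\varphi_j(x_j)-\varphi_j(\bx_j)+\nabla_jf(\bx)(x_j-\bx_j)
\ge\sigma|x_j-\bx_j|-\tfrac\rho2|x_j-\bx_j|^2 .
\]
So, near $\bx$, resetting these coordinates to $\bx_j$ does not increase $F$.
The second derivative test in the variables $x_I$ finishes the proof.
\end{proof}

Nondegeneracy is generic. Results of this type are well known
(see~\cite{DIL}), and we include the short proof for our setting.

\begin{proposition}\label{prop:generic}
Let $f$ be $\mathcal C^3$, and let $g=\sum_j\varphi_j(x_j)$ satisfy
Assumption~\ref{A3}. Suppose that each $\varphi_j$ is finite and $\mathcal C^3$
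near every point of its domain, except for finitely many breakpoints. Then, for
almost every $v\in\RR^n$, all critical points of $F-\langle v,\cdot\rangle$ are
nondegenerate.
\end{proposition}
\begin{proof}
Fix the set $I$ of coordinates that are not at breakpoints, and fix the
breakpoints $x_j$ for $j\notin I$. There are finitely many such patterns. A
critical point with this pattern solves $\nabla_IF(x)=v_I$. By Sard's theorem,
for almost every $v_I$ all solutions have nonsingular $H$, so there are
countably many of them. For each solution and each $j\notin I$, at most two
values of $v_j$ put $v_j-\nabla_jf(x)$ on the boundary of the interval
$\partial\varphi_j(x_j)$. Fubini's theorem gives the claim.
\end{proof}

\section{Convergence analysis of VBSCD}\label{sec:conv}
We start with a standard fact (compare~\cite{PN,ZZ}).

\begin{proposition}\label{prop:cluster}
The sequence $F(x^k)$ is nonincreasing, with a limit $F_\infty$. Almost surely,
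every cluster point $z$ of $\{x^k\}$ is critical and satisfies $F(z)=F_\infty$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:step} gives monotonicity and
$\sum_k\EE G(x^k)\le N(r-\min F)$. So $G(x^k)\to0$ almost surely. Then
$E(z)=F_\infty\ge F(z)\ge E(z)$, and hence $G(z)=0$.
\end{proof}

\subsection{A dimension-free bound on the displacement}
The next proof combines the square root potential of the KL
method~\cite{ABS} with a smoothed norm. The latter is in the spirit of
dimension-free martingale inequalities~\cite{Pin}.

\begin{proposition}\label{prop:disp}
Let $\bF\in\RR$ and $\kappa\ge2$, and let $R$ be a Borel set on which
$F-\bF\le\kappa G$. Put
\[
\Delta_k=\max\{F(x^k)-\bF,0\},\qquad \tau=\inf\{k:x^k\notin R\},\qquad
\beta=1-\frac1{N\kappa},
\]
and let $\mathcal S$ be the event that $\tau=\infty$ and $F(x^k)\ge\bF$ for all
$k$.
\begin{itemize}
\item[\rm(i)] For $\theta>0$, the probability that some $k\le\tau$ satisfies
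\[
F(x^k)\ge\bF\quad\text{and}\quad
\|x^k-x^0\|>(4\sqrt\kappa+\theta)\sqrt{\Delta_0/a}
\]
is at most $e^{1-\theta^2/6}$.
\item[\rm(ii)] $\EE[\Delta_k\one_{\{\tau\ge k\}}]\le\beta^k\Delta_0$.
\item[\rm(iii)] Almost surely on $\mathcal S$, $x^k$ converges to a critical
point $x^\infty$ with $F(x^\infty)=\bF$. Moreover,
$\EE[\|x^k-x^\infty\|^2\one_{\mathcal S}]\le42\kappa\beta^k\Delta_0/a$.
\end{itemize}
\end{proposition}
\begin{proof}
If $\Delta_0=0$, then $x^k=x^0$ as long as $F(x^k)\ge\bF$, and the claims
follow from Proposition~\ref{prop:cluster}. Otherwise put
$u_k=\Delta_k/\Delta_0$ and
$s_{k,i}=(\min\{\delta_i^k,\Delta_k\}/\Delta_0)^{1/2}$. By
Lemma~\ref{lem:step},
\begin{equation}\label{eq:u}
u_{k+1}=u_k-s_{k,i(k)}^2,\qquad\text{and}\qquad
\sum_is_{k,i}^2\ge u_k/\kappa\quad\text{if }k<\tau .
\end{equation}

(i) Define $v^k\in\RR^N$ by $v^0=0$ and $v^{k+1}=v^k+s_{k,i(k)}e_{i(k)}$. If
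$F(x^k)\ge\bF$, then $s_{t,i(t)}^2=\delta^t_{i(t)}/\Delta_0$ for all $t<k$. In
this case Lemma~\ref{lem:step} and the triangle inequality in each block give
\begin{equation}\label{eq:v}
\|x^k-x^0\|\le\|v^k\|\sqrt{\Delta_0/a}.
\end{equation}
For $\lambda>0$ let
\[
\Phi_k=\sqrt{1+\lambda^2\|v^k\|^2}+4\lambda\sqrt{\kappa u_k}
+\tfrac32\lambda^2u_k .
\]
We claim that $\exp(\Phi_{k\wedge\tau})$ is a supermartingale. If $u_k=0$, then
$\Phi_{k+1}=\Phi_k$. So let $k<\tau$ and $u_k>0$, and put
\[
\sigma_i=\lambda s_{k,i},\qquad
p_i=\frac{\lambda v_i^k}{\sqrt{1+\lambda^2\|v^k\|^2}},\qquad
\gamma=1+\frac{2\sqrt\kappa}{\lambda\sqrt{u_k}} .
\]
Let $X_i$ be the value of $\Phi_{k+1}-\Phi_k$ when $i(k)=i$. Concavity of the
square root gives
\[
X_i\le p_i\sigma_i+\tfrac12\sigma_i^2-(\gamma-1)\sigma_i^2-\tfrac32\sigma_i^2
=p_i\sigma_i-\gamma\sigma_i^2
\le\frac{p_i^2}{2\gamma}-\frac{\gamma\sigma_i^2}2 .
\]
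We have $\sum_ip_i^2\le1$. By~\eqref{eq:u} and
$\gamma^2\lambda^2u_k\ge4\kappa$, we also have
$\sum_i\gamma\sigma_i^2/2\ge2/\gamma$.

For $y,y'\ge0$ one has $e^{y-y'}-1\le(e^y-1)-(1-e^{-y'})$. On $[0,\infty)$ the
function $e^y-1$ is superadditive, $1-e^{-y}$ is subadditive, and both
increase. Therefore
\[
\sum_i(e^{X_i}-1)\le e^{1/(2\gamma)}+e^{-2/\gamma}-2\le0 .
\]
The last inequality holds because $e^{t/2}+e^{-2t}-2$ is convex, vanishes at
$t=0$ and is negative at $t=1$. This proves the claim.

Since $\Phi_k\ge\lambda\|v^k\|$, the maximal inequality for nonnegative
supermartingales yields
\[
\PP\big(\exists k\le\tau:\ \|v^k\|\ge4\sqrt\kappa+\theta\big)
\le\exp\big(1+\tfrac32\lambda^2-\lambda\theta\big).
\]
Take $\lambda=\theta/3$ and use~\eqref{eq:v}.

(ii) By~\eqref{eq:u}, $\EE[\Delta_{k+1}\mid\mathcal F_k]\le\beta\Delta_k$ on
$\{\tau>k\}$. Now use induction.

(iii) On $\mathcal S$ we have $\|x^{k+1}-x^k\|\le\sqrt{\Delta_k/a}$, which is
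almost surely summable by (ii). Together with Proposition~\ref{prop:cluster},
this gives the first claim. Next apply (i), conditionally on $\mathcal F_k$, to
the run that starts at time $k$. On $\mathcal S$ we get
$\|x^\infty-x^k\|\le(4\sqrt\kappa+Y)\sqrt{\Delta_k/a}$, where $Y\ge0$ satisfies
$\PP(Y>\theta\mid\mathcal F_k)\le\min\{1,e^{1-\theta^2/6}\}$. Thus
$\EE[Y^2\mid\mathcal F_k]\le12$. Since $(4\sqrt\kappa+\sqrt{12})^2\le42\kappa$
and $\mathcal S\subset\{\tau\ge k\}$, the bound follows from (ii).
\end{proof}

\subsection{Behavior of the iterates near a saddle}
In this subsection Assumptions~\ref{A3} and~\ref{A4} hold, and $\bx$ is a
nondegenerate saddle with data $I$ and $H$. The idea of randomizing the step
size at a saddle is taken from~\cite{CLL}. The decrease of the Hessian form
along the linearized iteration is also a familiar tool~\cite{Lee,CLL}. Our aim
is an exponential tail bound, which we obtain by comparing two runs that differ
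in a single weight.

Suppose that the block containing $j$ is drawn at the point $x$, and that
coordinate $j$ has weight $w$. Its new value $y=y(w)$ solves a strongly convex
problem, so it is the unique solution of
\begin{equation}\label{eq:opt}
0\in\nabla_jf(x)+\partial\varphi_j(y)+w\big(K_j'(y)-K_j'(x_j)\big).
\end{equation}
We first show that a coordinate in $I$ is unlikely to approach $\bx_j$ faster
than geometrically.

\begin{lemma}\label{lem:anti}
Let $j\in I$, and let $J$ be a compact neighborhood of $\bx_j$ that is an
interval near which $\varphi_j$ is $\mathcal C^3$. There are $c_1>0$ and
$C_1\ge1$ such that:
\begin{itemize}
\item[\rm(i)] if $y(w),y(w')\in J$, then
$|y(w)-y(w')|\ge c_1|y(w)-x_j|\,|w-w'|$;
\item[\rm(ii)] if $x_j^0\ne\bx_j$, then
$\EE|x_j^k-\bx_j|^{-1/2}\le C_1^k|x_j^0-\bx_j|^{-1/2}$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $y=y(w)$ and $y'=y(w')$. Subtracting the two equations~\eqref{eq:opt}
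gives
\[
(w-w')\big(K_j'(y)-K_j'(x_j)\big)
=w'\big(K_j'(y')-K_j'(y)\big)+\varphi_j'(y')-\varphi_j'(y).
\]
So we may take $c_1=m/(M+\max_J|\varphi_j''|)$.

(ii) Let $x\in[F\le r]$ and $s=|x_j-\bx_j|>0$. Since $s$ is bounded, there is
$\theta_0\in(0,\frac12]$, independent of $x$, with the following property. For
$\theta\le\theta_0$, the inequality $|y(w)-\bx_j|\le\theta s$ forces
$y(w)\in J$ and $|y(w)-x_j|\ge s/2$. By (i), two weights that satisfy this
inequality differ by at most $4\theta/c_1$. Hence
$\PP(|y(w)-\bx_j|\le\theta s)\le C\theta$ for all $\theta>0$, which gives
$\EE|y(w)-\bx_j|^{-1/2}\le C_1s^{-1/2}$. The other blocks leave $x_j$
unchanged, and $w_j^k$ is independent of $(x^k,i(k))$. The claim follows by
induction.
\end{proof}

Next we linearize. Let $x$ be close to $\bx$. For $j\notin I$, strict
complementarity shows that $y=\bx_j$ solves~\eqref{eq:opt} for every
$w\in[1,\overline w]$. For $j\in I$, the implicit function theorem shows that
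$y$ is a $\mathcal C^2$ function of $(x,w)$, equal to $\bx_j$ at $x=\bx$. Its
derivative at $\bx$ in a direction $z\in\RR^I$ is
\[
z_j-\alpha_j(w)(Hz)_j,\qquad
\alpha_j(w)=\frac1{wK_j''(\bx_j)+\varphi_j''(\bx_j)}>0 .
\]
For a block $i$ and a vector $w\in[1,\overline w]^n$, define the matrix
\[
A(i,w)=\mathrm{Id}-\sum_{j\in B_i\cap I}\alpha_j(w_j)\,e_je_j^\top H
\qquad\text{on }\RR^I .
\]
Let $\sigma$ be small, and let $x,\tilde x\in\BB(\bx;\sigma)$ agree outside
$I$. Update both with the same $i$ and $w$. The results $x^+,\tilde x^+$ again
agree outside $I$, and
\begin{equation}\label{eq:lin}
\|(x^+-\tilde x^+)_I-A(i,w)(x-\tilde x)_I\|\le C\sigma\|x-\tilde x\| .
\end{equation}

Put $Q(z)=\langle Hz,z\rangle$, $B=B_i\cap I$ and
$D=\diag(1/\alpha_j(w_j))_{j\in B}$. Assumption~\ref{A1}(i) gives
$D-H_{BB}\succeq(m-L)\mathrm{Id}$. In particular, $A(i,w)$ is invertible, since
its determinant is $\det(\mathrm{Id}-D^{-1}H_{BB})$. With $p=-D^{-1}(Hz)_B$ we
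have $Q(A(i,w)z)=Q(z)-2\langle Dp,p\rangle+\langle H_{BB}p,p\rangle$. Hence
\begin{equation}\label{eq:Q}
Q(A(i,w)z)\le Q(z)-\alpha_0\|(Hz)_{B_i\cap I}\|^2,\qquad
\alpha_0=\min_{j\in I}\alpha_j(\overline w)>0 .
\end{equation}

\begin{lemma}\label{lem:linear}
There are $j_0\in I$ and $c_2\in(0,1)$ with the following property. If
$A_0,A_1,\dots$ are independent copies of $A(i(0),w^0)$, then
\[
\PP\big(Q(A_{t-1}\cdots A_0e_{j_0})>-c_2^{\,t}\big)\le Ce^{-ct}\qquad
\forall t\ge1 .
\]
\end{lemma}
\begin{proof}
Join $j,j'\in I$ by an edge if $H_{jj'}\ne0$. On some connected component $I'$
the matrix $H$ has a negative eigenvalue. Take any $j_0\in I'$, and let
$V=\operatorname{span}\{e_j:j\in I'\}$. This space is invariant under $H$ and
under all $A(i,w)$. By a \emph{product} we mean a finite, possibly empty,
product of matrices $A(i,w)$. We claim that every nonzero $z\in V$ has a
product $P$ with $Q(Pz)<0$.

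Let $\Pi=A(N,\one)\cdots A(1,\one)$, where $\one=(1,\dots,1)$, and put
\[
V_0=\{z\in V:\ \Pi^tPz\to0\text{ as }t\to\infty\text{ for every product }P\}.
\]
This is a subspace, invariant under every $A(i,w)$. By~\eqref{eq:Q}, $Q\ge0$ on
$V_0$. Suppose that $0\ne z\in V_0$. Then $(Hz)_j\ne0$ for some $j\in I'$. For
any such $j$ and the block $B_i\ni j$, changing $w_j$ alone changes $A(i,w)z$
by a nonzero multiple of $e_j$. So $e_j\in V_0$. The same argument with $z=e_j$
gives $e_{j'}\in V_0$ for every neighbor $j'$ of $j$. Thus $V_0=V$, which
contradicts the negative eigenvalue. Hence $V_0=\{0\}$.

Now let $z\in V$ satisfy $Q(Pz)\ge0$ for all products $P$. Starting from any
$Pz$, apply the factors of $\Pi$ cyclically, and call the iterates $z^t$.
By~\eqref{eq:Q}, the part of $Hz^t$ in the current block tends to $0$. Hence
$z^{t+1}-z^t\to0$. Every block recurs within $N$ steps, so $Hz^t\to0$ and
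$z^t\to0$. Therefore $z\in V_0=\{0\}$, and the claim is proved.

The inequality $Q(Pz)<0$ persists under small changes of $z$ and of the
weights, and further factors do not increase $Q$. By compactness of the unit
sphere of $V$, there are $t_0\ge1$ and $p\in(0,1)$ such that
\[
\PP\big(Q(A_{t_0-1}\cdots A_0z)\le-p\|z\|^2\big)\ge p\qquad\forall z\in V .
\]
Let $\gamma\in(0,1]$ be a lower bound for the singular values of all $A(i,w)$.
Apply the last display to $\lfloor t/t_0\rfloor$ consecutive groups of factors.
With probability at least $1-(1-p)^{\lfloor t/t_0\rfloor}$ one group succeeds,
and then $Q(A_{t-1}\cdots A_0e_{j_0})\le-p\gamma^{2t}$. Take $c_2=p\gamma^2$.
\end{proof}

The next proposition says that, after a step of size $e^{-h}$ in coordinate
$j_0$, the run is unlikely to stay very close to $\bx$ for more than a fixed
multiple of $h$ iterations.

\begin{proposition}[Instability of a saddle]\label{prop:saddle}
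There is an integer $b\ge2$ such that, for all integers $l\ge0$ and
$1\le k\le h\le k^2$, the event
\[
\mathcal E(l,h,k)=\Big\{|x_{j_0}^{l+1}-x_{j_0}^l|\ge e^{-h}\ \text{ and }\
\|x^{l+1+t}-\bx\|\le e^{-k/3}\ \text{ for }0\le t\le bh\Big\}
\]
has probability at most $Ce^{-ck}$.
\end{proposition}
\begin{proof}
Put $\Gamma=1+\max_{i,w}\|A(i,w)\|$ and
$c_3=\alpha_0/(2N\|H\|\,\|H^{-1}\|^2)$. Fix $\theta\in(0,1)$ and $b\ge2$ such
that
\[
c_2^{\,\theta}\ge e^{-1/10},\qquad \Gamma^{2\theta}\le e^{1/10},\qquad
(1+c_3)^{(b-1)/(2N)}\ge e^5 .
\]
We may assume that $k$ is large. Write $\sigma=e^{-k/3}$ and
$t_1=\lfloor\theta k\rfloor$.

Define a second run $\tilde x$ by replacing the single weight $w^l_{j_0}$ with
an independent copy. Let $\tilde{\mathcal E}$ be the corresponding event for
this run. Given all the shared random variables, $\mathcal E=\mathcal E(l,h,k)$
and $\tilde{\mathcal E}$ are independent and equally likely. Jensen's
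inequality gives
\begin{equation}\label{eq:two}
\PP(\mathcal E)^2\le\PP(\mathcal E\cap\tilde{\mathcal E}).
\end{equation}
We have $x^{l+1}-\tilde x^{l+1}=\zeta e_{j_0}$ for some $\zeta\in\RR$. Put
$z^t=(x^{l+1+t}-\tilde x^{l+1+t})_I/\zeta$, with $z^t=0$ if $\zeta=0$. Let
$i_t=i(l+1+t)$, and set
\[
A_t=A(i_t,w^{l+1+t}),\qquad \hat z^t=A_{t-1}\cdots A_0e_{j_0},\qquad
q_t=\|(Hz^t)_{B_{i_t}\cap I}\|^2 .
\]
Call $t$ \emph{good} if $i_t$ is the first index $i$ that maximizes
$\|(Hz^t)_{B_i\cap I}\|$. Given the past of both runs, this has probability
$1/N$. Each of the following statements fails with probability at most
$Ce^{-ck}$:
\begin{itemize}
\item[(a)] the two values of $w^l_{j_0}$ differ by at least $e^{-h}$;
\item[(b)] $Q(\hat z^{t_1})\le-c_2^{\,t_1}$;
\item[(c)] at least $(b-1)h/(2N)$ of the times $t\in[t_1,bh)$ are good.
\end{itemize}
For (b) this is Lemma~\ref{lem:linear}, and for (c) it is Chernoff's bound.
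By~\eqref{eq:two}, it suffices to show that (a)--(c) cannot all hold on
$\mathcal E\cap\tilde{\mathcal E}$. Suppose that they do. By
Lemma~\ref{lem:anti}(i) and~\eqref{eq:lin},
\begin{equation}\label{eq:z}
|\zeta|\ge c_1e^{-2h},\qquad z^0=e_{j_0},\qquad
\|z^{t+1}-A_tz^t\|\le C\sigma\|z^t\|\quad(0\le t<bh).
\end{equation}

\emph{Step 1: $Q$ becomes negative.} By~\eqref{eq:z} and induction,
$\|z^t\|\le\Gamma^t$ and $\|z^t-\hat z^t\|\le C\sigma t\Gamma^t$. With (b) and
the choice of $\theta$, we obtain for large $k$
\begin{equation}\label{eq:t1}
Q(z^{t_1})\le-e^{-k/10}+Ck\sigma e^{k/10}\le-e^{-k/8},\qquad
\|z^{t_1}\|^2\le e^{k/8}.
\end{equation}

\emph{Step 2: $Q$ stays negative.} For $t_1\le t\le bh$ define
\[
S_t=e^{-k/8}+\alpha_0\sum_{s=t_1}^{t-1}q_s,\qquad
\mu_t=\max_{t_1\le s\le t}\|z^s\| .
\]
By~\eqref{eq:z}, $\|z^{s+1}-z^s\|\le C\sqrt{q_s}+C\sigma\|z^s\|$. The
Cauchy--Schwarz inequality gives
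\[
\mu_t\le\|z^{t_1}\|+C\sqrt{bhS_t}+Cbh\sigma\mu_t .
\]
Here $h\le k^2$, and $\|z^{t_1}\|^2\le e^{k/4}S_t$ by~\eqref{eq:t1}. So
$\mu_t^2\le Ce^{k/4}S_t$ for large $k$. Next,~\eqref{eq:Q} and~\eqref{eq:z}
give $Q(z^{s+1})\le Q(z^s)-\alpha_0q_s+C\sigma\|z^s\|^2$. Summing over $s$ and
using~\eqref{eq:t1}, we find for large $k$
\[
-Q(z^t)\ge S_t-Cbh\sigma\mu_t^2\ge\big(1-Cbk^2e^{-k/12}\big)S_t\ge S_t/2 .
\]
In particular, $\|z^t\|^2\ge S_t/(2\|H\|)$.

\emph{Step 3: the runs separate.} At a good time $t\ge t_1$ we have
$q_t\ge\|Hz^t\|^2/N$, so Step~2 gives $S_{t+1}\ge(1+c_3)S_t$. At the other
times $S_{t+1}\ge S_t$. By (c) and the choice of $b$, $S_{bh}\ge e^{5h-k/8}$.
Therefore
\[
\|x^{l+1+bh}-\tilde x^{l+1+bh}\|^2=\zeta^2\|z^{bh}\|^2
\ge\frac{c_1^2\,e^{h-k/8}}{2\|H\|}.
\]
For large $k$ this is impossible, because both points lie in
$\BB(\bx;\sigma)$.
\end{proof}

\section{Linear convergence of VBSCD}\label{sec:lin}
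The examples in this section use the following conventions. Blocks are scalar,
$K^k=\frac12\|\cdot\|^2$, and $g$ is the indicator function of a box. The given
$f$ is multiplied by a smooth cutoff that equals $1$ near the box. The number
$L=\ell\ge1$ is a Lipschitz constant of its gradient, and step sizes are at
most $1/(2L)$. If a finite $g$ is wanted, the indicator of each interval can be
replaced with a large multiple of the distance to it. This changes neither the
iterates nor the critical points.

\subsection{Linear convergence under LS-EB at one point}

\begin{theorem}[Local linear convergence]\label{thm:local}
Let LS-EB hold at $\bx$ with constants $c_0,\eta,\nu$. Put
$\kappa=1+(1+2c_0\Lambda)^2$ and $\beta=1-1/(N\kappa)$. Suppose that
\[
\|x^0-\bx\|\le\frac\eta4,\qquad
0<\Delta_0:=F(x^0)-\bF<\min\Big\{\nu,\frac{a\eta^2}{1024\kappa}\Big\}.
\]
Let $\mathcal S$ be the event that all iterates lie in
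$\BB(\bx;\eta/2)\cap[F\ge\bF]$. Let $\mathcal X$ be the event that some iterate
lies in $[F\ge\bF]\setminus\BB(\bx;\eta/2)$.
\begin{itemize}
\item[\rm(i)] $\PP(\mathcal X)\le\exp\big(1-a\eta^2/(384\Delta_0)\big)$.
\item[\rm(ii)] Almost surely on $\mathcal S$, $x^k$ converges to a critical
point $x^\infty$ with $F(x^\infty)=\bF$. For all $k$,
\[
\EE\big[(F(x^k)-\bF)\one_{\mathcal S}\big]\le\beta^k\Delta_0,\qquad
\EE\big[\|x^k-x^\infty\|^2\one_{\mathcal S}\big]
\le\frac{42\kappa}a\beta^k\Delta_0 .
\]
\item[\rm(iii)] If $\bx$ is a global minimum, then $\mathcal S$ is the
complement of $\mathcal X$. The same holds at a local minimum under
Assumption~\ref{A3}, provided that $\eta$ is chosen small enough.
\end{itemize}
\end{theorem}
\begin{proof}
Let $R=\BB(\bx;\eta/2)\cap[F\le F(x^0)]$. Since $a\le\Lambda$,
Proposition~\ref{prop:gap} gives $F-\bF\le\kappa G$ on $R$. Statement (ii) now
follows from Proposition~\ref{prop:disp}(ii) and (iii).

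On $\mathcal X$ the exit time $\tau$ is finite, $F(x^\tau)\ge\bF$ and
$\|x^\tau-x^0\|>\eta/4$. The number $\theta=\frac\eta8\sqrt{a/\Delta_0}$ is at
least $4\sqrt\kappa$, so $(4\sqrt\kappa+\theta)\sqrt{\Delta_0/a}\le\eta/4$.
Proposition~\ref{prop:disp}(i) gives (i).

Statement (iii) is clear at a global minimum. At a local minimum with $\eta$
small, Lemma~\ref{lem:nojump} shows that every step from $\BB(\bx;\eta/2)$ ends
in $[F\ge\bF]$. By induction, every run outside $\mathcal X$ belongs to
$\mathcal S$.
\end{proof}

Runs outside $\mathcal S\cup\mathcal X$ fall below the level $\bF$, which
cannot be excluded at a saddle. The next example shows that $\mathcal X$ cannot
be ignored, even at a global minimum.

\begin{example}[The escape bound has the right order]\label{ex:escape}
Let $f(u,v)=\frac12(uv^2+v^4)$ on $[0,2]\times[-1,1]$, with a constant step
size $\epsilon$. Here $L\ge8$ and $a\ge1/(4\epsilon)$. The critical points are
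the points with $v=0$, and all of them are global minima. Since
$|\nabla_vf|\ge|v|/2$ for $u\ge\frac12$, LS-EB holds at $\bx=(1,0)$ with
$c_0=2$ and $\eta=\frac12$.

Start at $(1,t)$ with $t>0$ small, so that $\Delta_0\le t^2$. Suppose that the
first $k_0=\lceil2/(\epsilon t^2)\rceil$ draws all select $u$. Then $u$ reaches
$0$ and stays there. Hence
\[
\PP(\mathcal X)\ge2^{-k_0}\ge2^{-1-32a\eta^2/\Delta_0}.
\]
After that, an update of $v$ is $v\mapsto v(1-2\epsilon v^2)$, which increases
$v^{-2}$ by at most $8\epsilon\le1$. So
\[
\EE F(x^k)-\bF\ge2^{-k_0-1}(t^{-2}+k)^{-2}\qquad\forall k\ge0 .
\]
Thus the confinement of all runs and the unconditional linear rate stated
in~\cite[Theorem~4.3]{ZZ} fail for initial points arbitrarily close to $\bx$.
\end{example}

\subsection{Global linear convergence in expectation}
In this subsection Assumptions~\ref{A3} and~\ref{A5} hold. We first build a
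trap around the local minima.

\begin{lemma}\label{lem:trap}
The set $\Sigma$ is finite. There are $\kappa\ge2$, $\gamma>0$, and finitely
many numbers $F_s$ and compact sets $W_s\subset[F\le r]$, with union $W$, such
that:
\begin{itemize}
\item[\rm(i)] $x^k\in W_s$ implies $x^{k+1}\in W_s$. On $W_s$ we have
$0\le F-F_s\le\kappa G$, and the points of $W_s$ with $F=F_s$ are local minima.
\item[\rm(ii)] For each $x\in[F\le r]\setminus W$ with $G(x)<\gamma$, there is
$\bx\in\Sigma$ such that
\[
\|x-\bx\|^2+|F(x)-F(\bx)|\le\kappa\,G(x).
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nojump}, the set $Z$ of critical points in $[F\le r]$ equals
$[F\le r]\cap[G\le0]$. So $Z$ is compact, and $F=E$ is continuous on $Z$. Let
$\bx\in Z$ be a local minimum. Nearby points $z\in Z$ satisfy
$\bF\le F(z)<\bF+\nu$, and LS-EB rules out $F(z)>\bF$. So they are local minima
with the same value. Saddles are isolated in $Z$ by Lemma~\ref{lem:nd}. It
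follows that $\Sigma$ is finite, that $F$ takes finitely many values $F_s$ on
$Z\setminus\Sigma$, and that each $Z_s=(Z\setminus\Sigma)\cap[F=F_s]$ is
compact.

(i) Cover $Z_s$ by finitely many open balls on which $F\ge F_s$ and to which
Proposition~\ref{prop:gap} applies. Their union contains
$U=\{x:\dist(x,Z_s)\le\eta\}$ for some $\eta>0$. For suitable $\kappa$ and all
small $\nu$, we have $0\le F-F_s\le\kappa G$ on $U_\nu=U\cap[F\le F_s+\nu]$. A
point of $U$ with $F=F_s$ is a local minimum, so it lies in $Z_s$. Hence the
compact sets $U_\nu$ decrease to $Z_s$ as $\nu\downarrow0$. By
Lemma~\ref{lem:nojump} and the uniform continuity of $\nabla f$ on $U$, every
step from $U_\nu$ ends in $U$ if $\nu$ is small. As $F(x^k)$ is nonincreasing,
$W_s=U_\nu\cap[F\le r]$ has the required properties.

(ii) Let $y^t\in[F\le r]\setminus W$ satisfy $G(y^t)\to0$ and $y^t\to z$. Then
$z\in Z$ and $F(y^t)=E(y^t)+G(y^t)\to F(z)$. If $z$ were in some $Z_s$, then
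$y^t$ would eventually lie in $W_s$. So $z\in\Sigma$. By compactness, the points
of $[F\le r]\setminus W$ with small $G$ are close to $\Sigma$. Apply
Lemma~\ref{lem:nd}(ii) and enlarge $\kappa$.
\end{proof}

Define
\[
d(x^0)=\min\{|x_j^0-\bx_j|:\ \bx\in\Sigma,\ j\in I(\bx)\},
\]
with $d(x^0)=\infty$ if $\Sigma$ is empty.

\begin{proposition}[Exponential tail of the capture time]\label{prop:tail}
If $d(x^0)>0$, then
\[
\PP(x^k\notin W)\le C\big(1+d(x^0)^{-1/2}\big)e^{-ck}\qquad\forall k\ge0 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the gap becomes small.} We show that there is an integer
$C_2\ge2$ such that, for every $k\ge1$, with probability at least $1-e^{-ck}$,
\begin{equation}\label{eq:small}
\text{some }t\in[k,C_2k)\text{ satisfies }x^t\in W\text{ or }G(x^t)<e^{-k}.
\end{equation}
Call iteration $t$ \emph{greedy} if $i(t)$ is the first index that maximizes
$\delta_i^t$. Such an iteration lowers $F$ by at least $G(x^t)/N$. We count, on
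an arbitrary run, the greedy iterations with $x^t\notin W$ and
$G(x^t)\ge e^{-k}$.

At most $N(r-\min F)/\gamma$ of them have $G(x^t)\ge\gamma$. To each of the
others, Lemma~\ref{lem:trap}(ii) attaches a saddle $\bx$ with
$|F(x^t)-F(\bx)|\le\kappa G(x^t)\le\kappa\gamma$. Cover
$[-\kappa\gamma,\kappa\gamma]$ by $[-e^{-k},e^{-k}]$ and at most $Ck$ intervals
of the form $\pm[s,2s]$. If $F(x^t)-F(\bx)$ lies in one of these intervals, the
iteration lowers $F$ by at least $1/(N\kappa)$ times its length. So each pair
of a saddle and an interval accounts for at most $N\kappa+1$ iterations. The
total count is therefore at most $C'k$ for a constant $C'$.

The number of greedy iterations in $[k,C_2k)$ is binomial with parameters
$(C_2-1)k$ and $1/N$. Take $C_2\ge2NC'+2$. By Chernoff's bound, this number
exceeds $C'k$ with probability at least $1-e^{-ck}$. This
proves~\eqref{eq:small}.

\emph{Step 2: no saddle is approached too fast.} For each $\bx\in\Sigma$, take
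$j_0=j_0(\bx)$ from Lemma~\ref{lem:linear}. Let $C_1\ge1$ and $b\ge2$ be upper
bounds, over $\Sigma$, for the constants of Lemma~\ref{lem:anti} and
Proposition~\ref{prop:saddle}. Enlarging $b$ only shrinks the event
$\mathcal E(l,h,k)$. Put $C_3=2\log C_1+2$. By Lemma~\ref{lem:anti}(ii) and
Markov's inequality,
$\PP(|x^t_{j_0}-\bx_{j_0}|\le e^{-C_3t})\le d(x^0)^{-1/2}e^{-t}$. So, outside
an event of probability at most $Cd(x^0)^{-1/2}e^{-k}$,
\begin{equation}\label{eq:far}
|x^t_{j_0}-\bx_{j_0}|>e^{-C_3t}\qquad\forall t\ge k,\ \forall\bx\in\Sigma .
\end{equation}

\emph{Step 3: three visits to the same saddle.} Fix an integer
$\Theta\ge\max\{4C_2C_3,\,C_2+b\}$, and let $k$ be large. Put $k_p=\Theta^pk$
for $0\le p\le2|\Sigma|$, and $T=C_2k_{2|\Sigma|}$. Consider a run with
$x^T\notin W$ on which~\eqref{eq:far} holds and~\eqref{eq:small} holds for
every $k_p$.

Since $W$ is absorbing, there are times $t_p\in[k_p,C_2k_p)$ with
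$x^{t_p}\notin W$ and $G(x^{t_p})<e^{-k_p}<\gamma$. Lemma~\ref{lem:trap}(ii)
attaches a saddle to each of them. If $\Sigma$ is empty, there is no such run.
Otherwise, three indices $p<p'<p''$ share a saddle $\bx$. Then
$F(x^{t_p})-F(x^{t_{p''}})\le2\kappa e^{-k}$. By Lemma~\ref{lem:step} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stay}
\|x^t-\bx\|\le\sqrt{\kappa e^{-k}}+\sqrt{2\kappa Te^{-k}/a}\le e^{-k/3}\qquad
(t_p\le t\le t_{p''}).
\end{equation}
Put $h=k_{p'}$. Then $k\le h\le k^2$ and $C_3t_p\le h/4$. So~\eqref{eq:far} and
Lemma~\ref{lem:trap}(ii) give
\[
|x^{t_p}_{j_0}-\bx_{j_0}|\ge e^{-h/4},\qquad
|x^{t_{p'}}_{j_0}-\bx_{j_0}|\le\sqrt\kappa\,e^{-h/2}.
\]
Hence some $l\in[t_p,t_{p'})$ satisfies
\[
|x^{l+1}_{j_0}-x^l_{j_0}|\ge\frac{e^{-h/4}-\sqrt\kappa\,e^{-h/2}}{C_2h}
\ge e^{-h}.
\]
Moreover, $l+1+bh\le(C_2+b)h\le k_{p''}\le t_{p''}$. By~\eqref{eq:stay}, the
event $\mathcal E(l,h,k)$ occurs for the saddle $\bx$.

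There are at most $Ck$ choices of $(\bx,l,h)$. Proposition~\ref{prop:saddle},
Steps~1 and~2, and a union bound give
$\PP(x^T\notin W)\le C(1+d(x^0)^{-1/2})e^{-ck}$. Finally, $T$ is a fixed
multiple of $k$, and $\PP(x^t\notin W)$ is nonincreasing in $t$. Adjusting $c$
and $C$ completes the proof.
\end{proof}

\begin{theorem}[Global linear convergence in expectation]\label{thm:global}
Suppose that Assumptions~\ref{A1}--\ref{A3} and~\ref{A5} hold. There are $C>0$
and $q\in(0,1)$ such that the following statements hold for every
$x^0\in[F\le r]$ with $d(x^0)>0$.
\begin{itemize}
\item[\rm(i)] Almost surely, $x^k$ converges to a local minimum $x^\infty$ of
$F$.
\item[\rm(ii)] For all $k\ge0$,
\[
\EE\big[F(x^k)-F(x^\infty)\big]+\EE\|x^k-x^\infty\|^2
\le C\big(1+d(x^0)^{-1/2}\big)q^k .
\]
In particular, $\EE F(x^k)$ and $\EE x^k$ converge $R$-linearly.
\item[\rm(iii)] Under Assumption~\ref{A4}, for almost every fixed sequence of
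weights, the left side of {\rm(ii)} is $O(q^{k/2})$ when the expectation is
taken over the block indices only.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{prop:tail}, almost every run enters some $W_s$. On the
event $\{x^t\in W_s\}$, apply Proposition~\ref{prop:disp} conditionally on
$\mathcal F_t$, with $R=W_s$ and $\bF=F_s$. By Lemma~\ref{lem:trap}(i), the
event $\mathcal S$ is then certain. So $x^k$ converges to a point of $W_s$ with
value $F_s$, and this point is a local minimum.

(ii) Let $Y_k=F(x^k)-F(x^\infty)+\|x^k-x^\infty\|^2$ and
$t=\lfloor k/2\rfloor$. The same application of Proposition~\ref{prop:disp}
gives $\EE[Y_k\mid\mathcal F_t]\le C\beta^{k-t}$ on $\{x^t\in W\}$, where
$\beta=1-1/(N\kappa)$. Also $0\le Y_k\le C$ almost surely, because $[F\le r]$
is compact. Thus $\EE Y_k\le C\beta^{k/2}+C\,\PP(x^t\notin W)$, and
Proposition~\ref{prop:tail} gives the claim.

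(iii) By (ii), $\sum_kq^{-k/2}\EE Y_k<\infty$. By Fubini's theorem, the same
series of conditional expectations given the weights is almost surely finite.
\end{proof}

If $\Sigma$ is empty, the theorem needs no random weights and holds for every
$x^0\in[F\le r]$.

\begin{corollary}\label{cor}
Let Assumption~\ref{A4} and the hypotheses of Proposition~\ref{prop:generic}
hold, and let $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For almost every
$v\in\RR^n$, the conclusions of Theorem~\ref{thm:global} hold for
$F-\langle v,\cdot\rangle$ at every level $r$. If every $\varphi_j$ is finite
and nondifferentiable at $0$, then the initial point $x^0=0$ satisfies
$d(x^0)>0$.
\end{corollary}
\begin{proof}
The perturbed function is level-bounded. It satisfies Assumption~\ref{A5} by
Proposition~\ref{prop:generic} and Lemma~\ref{lem:nd}. If $\varphi_j$ is
nondifferentiable at $0$ and $j\in I(\bx)$, then $\bx_j\ne0$.
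\end{proof}

The last statement applies to the $\ell_1$, SCAD and MCP penalties.

\subsection{Necessity of two hypotheses}

\begin{example}[LS-EB cannot replace strict complementarity]\label{ex:walk}
Let
\[
f(u_1,u_2,v)=\tfrac12(u_1^2+u_2^2)+v(u_1-u_2)\qquad
\text{on }[-2,2]^2\times[0,1].
\]
Let the step sizes be independent, identically distributed and bounded away
from $0$. This covers constant steps as well as Assumption~\ref{A4}. There are
two critical points. The first is the nondegenerate minimum $(-1,1,1)$, with
value $-1$. The second is the origin, with value $0$, where strict
complementarity fails in $v$.

The Hessian of $f$ has eigenvalues $1,2,-1$. Treating the cases $v>0$ and $v=0$
separately gives $\|x\|\le\dist(0,\partial F(x))$ near the origin. So LS-EB
holds at both critical points. By Propositions~\ref{prop:gap},
\ref{prop:cluster} and~\ref{prop:disp} and the Borel--Cantelli lemma, almost
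every run converges $R$-linearly. As a quadratic program, the problem also
satisfies the Luo--Tseng error bound~\cite{LT}. Nevertheless, if
$0<u_2^0<u_1^0\le\frac12$ and $v^0\in[0,1]$, there is $c(x^0)>0$ with
\begin{equation}\label{eq:slow}
\EE\big[F(x^k)-F_\infty\big]\ge c(x^0)\,k^{-1/2}\qquad\forall k\ge1 .
\end{equation}

To see this, note that with positive probability the first few draws all select
$v$ and bring it to $0$. Condition on this event. As long as $u_1\ge u_2$, the
variable $v$ stays at $0$, and an update of $u_j$ multiplies it by
$1-\epsilon^k$. Thus $\log(u_1/u_2)$ performs a nontrivial symmetric random
walk with bounded increments, until the first time $\tau$ at which it is
negative. This time is almost surely finite. By the Sparre Andersen
theorem~\cite[Section~XII.7]{Fel}, a symmetric random walk stays at or above
its starting point for $k$ steps with probability at least $\binom{2k}k4^{-k}$.
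Hence $\PP(\tau>k)\ge1/(2\sqrt k)$.

At time $\tau$ we have $v=0$, $F\ge0$ and $0<u_1<u_2\le\frac12$. A fixed number
of updates of $u_1$ then gives $u_1\le u_2/2$. A fixed number of further
updates of $v$ gives $v\ge2u_2$, so that $F\le\frac58u_2^2-u_2^2<0$. Both
numbers depend only on the smallest step size. So, given the run up to time
$\tau$, we have $F_\infty=-1$ with probability bounded away from $0$. This
proves~\eqref{eq:slow}.
\end{example}

\begin{example}[The condition $d(x^0)>0$ cannot be removed]\label{ex:plane}
Let the step sizes be random as in Assumption~\ref{A4}, and let
\[
f(u,v)=\tfrac12(u^2-v^2)+v\chi(u)\qquad\text{on }[-2,2]\times[-1,1].
\]
Here $\chi\ge0$ is $\mathcal C^\infty$, vanishes outside $[0,1]$ and satisfies
$|\chi''|\le\frac12$. The constant $L$ can be chosen independently of $\chi$.
Since $|\chi'(u)|\le|u|/2$, the critical points are the saddle $(0,0)$ and the
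minima $(0,\pm1)$, which have value $-\frac12$. All three are nondegenerate.

Start at $x^0=(1,0)$, and take any numbers $p_s>0$ with $\sum_{s\ge1}p_s<1$.
Consider first the run with $\chi=0$. The values of $u$ after its successive
updates have no atoms, and they decrease to $0$ with ratios at least $\frac12$.
So they almost surely visit each interval $(2^{-s},2^{1-s})$. By the
intermediate value theorem, we can successively choose open intervals
$J_s\subset(2^{-s},2^{1-s})$ such that $J_s$ is the first of them to be visited
with probability exactly $p_s$.

Now let $\chi$ be positive exactly on $\bigcup_sJ_s$. Until the first visit,
the run is unchanged and has $v=0$ and $F\ge0$. A visit to $J_s$ cannot occur
before iteration $s$. After the first visit, the next draw selects $v$ with
probability $\frac12$ and makes it negative. From then on $v$ never increases,
so $F_\infty=-\frac12$ almost surely on this event. Therefore
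\[
\EE\big[F(x^k)-F_\infty\big]\ge\frac14\sum_{s\ge k}p_s\qquad\forall k\ge1 .
\]
The right side can be made to tend to $0$ arbitrarily slowly.
\end{example}

\end{document}
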